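\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Additional Variables in Formulations of the Total Matching Polytope of Complete Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faenza and Ferrarini described the total matching polytope of $K_{n,n}$ in two ways: by exponentially many inequalities in the original space, and by $O(n^2)$ inequalities with $n^2+1$ additional variables. We determine how many of these variables are needed. For $n$ large and $n^3\le m\le \exp(n^{1/5})$, we give an exact formulation with at most $m$ inequalities and $O(n^2/\log m)$ additional variables. In the same range, we prove that every linear relaxation with at most $m$ inequalities and integrality gap at most a constant $\rho<3/2$ has $\Omega(n^2/\log m)$ additional variables. The constant $3/2$ is best possible, since the natural relaxation achieves it with no additional variable. For exact formulations, we obtain the trade-off for every number of additional variables, up to a constant factor in the exponent.
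\end{abstract}

\noindent\emph{Keywords:} Total Matching, Complete Bipartite Graphs, Extended Formulations, Disjunctive Programming, Integrality Gap

\section{Introduction}

A \emph{total matching} of a graph $G=(V,E)$ consists of a matching together with a stable set of vertices that the matching leaves uncovered. We write its characteristic vector as $(x,y)\in\{0,1\}^V\times\{0,1\}^E$. The convex hull of these vectors is the \emph{total matching polytope} $P_T(G)$. A \emph{relaxation} of $P_T(G)$ with $k$ \emph{additional variables} is a polyhedron $Q\subseteq\R^V\times\R^E\times\R^k$ whose projection $\proj(Q)$ onto the variables $(x,y)$ contains $P_T(G)$. Its \emph{size} is the number of inequalities in its description. Equations are not counted, and coefficients are arbitrary real numbers. We call $Q$ an \emph{exact formulation} if $\proj(Q)=P_T(G)$. It has \emph{(integrality) gap at most $\rho$} if the maximum of every nonnegative linear objective over $\proj(Q)$ is at most $\rho$ times its maximum over $P_T(G)$.

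Total matchings go back to~\cite{Alavi}, and finding a largest one is NP-hard in bipartite graphs~\cite{Manlove}. The polytope was introduced in~\cite{FG}. More recent work deals with the subdeterminants of its natural relaxation~\cite{FFKY} and with the dual covering problem~\cite{AF}. For $G=K_{n,n}$, Faenza and Ferrarini~\cite{FF} observed that $P_T(G)$ is the convex hull of two polytopes with few facets. Balas' theorem~\cite{Balas} then gave them an exact formulation of size $O(n^2)$ with $n^2+1$ additional variables. By projecting it, they found all the $2^{\Theta(n)}$ facets of $P_T(G)$. This leaves open what lies between the two descriptions, and whether a few additional variables suffice if one only asks for a good approximation.

Lower bounds on size alone, such as those of~\cite{CLRS,Rothvoss}, do not address these questions, because a compact formulation exists. The closest earlier work we know of is by Conforti, Di Summa, and Faenza~\cite{CDF}. They construct pairs of polytopes in $\R^d$ whose convex hull needs $\Omega(d)$ additional variables in every exact formulation of polynomial size. For approximate formulations they obtain $\Omega(d/\log d)$, using the cross-polytope. Both proofs count facets: a polytope with $m$ facets and $k$ additional variables projects to a polytope with at most $(m+1)^{k+1}$ facets. Since $P_T(K_{n,n})$ has dimension $d=n^2+2n$ and only $2^{O(\sqrt d)}$ facets, this count gives no more than $k=\Omega(n/\log m)$ here, even in the exact case.

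\smallskip
\noindent{\bf Contributions and organization of the paper.}
Section~\ref{sec:prelim} collects our tools and shows that the natural relaxation of $P_T(K_{n,n})$ has gap at most $3/2$. In Section~\ref{sec:exact}, we prove that the smallest exact formulation with at most $k$ additional variables has size $\exp(\Theta(\log n+n^2/(n+k)))$. At polynomial size, the number of additional variables in~\cite{FF} can therefore be reduced by a factor of order $\log n$, and by no more. Section~\ref{sec:approx} contains the main result: for every fixed $\rho<3/2$ and for $n\le m\le\exp(n^{1/5})$, a relaxation of size at most $m$ and gap at most $\rho$ has $\Omega(n^2/\log m)$ additional variables. This exceeds the counting bound by a factor of order $n$, and it is tight for $m\ge n^3$. In this range, improving the gap $3/2$ by any constant takes as many additional variables, up to a constant factor, as describing the polytope exactly.

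\smallskip
\noindent{\bf Notation.}
From now on, $G=K_{n,n}$ has sides $A,B$ and edge set $E=A\times B$, and $P:=P_T(G)$. We assume that $n$ is sufficiently large in terms of all fixed constants. Logarithms are natural unless a base is shown. The set of edges at $v$ is $\delta(v)$, and $y(F):=\sum_{e\in F}y_e$, with the same convention for other vectors. We view $a\in\R^E$ as a matrix with rows $a_v$, $v\in A$. Inner products and norms of matrices are taken entrywise, $\ball_1$ and $\ball_2$ are the unit balls of $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\circ$ is the entrywise product.

\section{Preliminaries}\label{sec:prelim}

The \emph{natural relaxation} of $P$ is
\begin{equation}\label{eq:natural}
x_v+y(\delta(v))\le1\quad\forall v\in V,\qquad x_v+x_w+y_{vw}\le 1\quad\forall vw\in E,\qquad x,y\ge0.
\end{equation}
For $S\subseteq A$ and $T\subseteq B$, let $\beta_{S,T}(x,y):=x(S\cup T)+y(S\times T)$. We use the following facts.

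\begin{theorem}[Faenza and Ferrarini~\cite{FF}]\label{thm:FF}
If $|S|=|T|$, the \emph{balanced biclique inequality} $\beta_{S,T}\le|S|$ is valid for $P$. The polytope $P$ has $2^{O(n)}$ facets. It is the projection of the set of $(x,y,y^1,\omega)$ satisfying $0\le y^1\le y$ and
\begin{equation}\label{eq:balas}
\begin{aligned}
&x_v+y^1(\delta(v))\le\omega, && y(\delta(v))-y^1(\delta(v))\le1-\omega &&\forall v\in A,\\
&y^1(\delta(w))\le\omega, && x_w+y(\delta(w))-y^1(\delta(w))\le1-\omega &&\forall w\in B,\\
&x\ge0, && 0\le\omega\le1.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:natural}
The natural relaxation has gap at most $3/2$.
\end{proposition}
\begin{proof}
Let $(x_A,x_B,y)$ satisfy~\eqref{eq:natural}. Since $x_v+x_w\le1$ for all $v\in A$ and $w\in B$, we may assume by symmetry that $x_B\le\frac12\one$. Then $(0,2x_B,0)\in P$, as every subset of $B$ is a total matching. Taking $y^1=y$ and $\omega=1$ in~\eqref{eq:balas} shows that $(x_A,0,y)\in P$. Hence $(x_A,x_B,y)\in P+\frac12P=\frac32P$.
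\end{proof}

Both of our lower bounds start, as in~\cite{Yannakakis}, from Farkas' lemma. Let $Q$ be a relaxation with $k$ additional variables and inequalities $f_1\ge0,\dots,f_m\ge0$, where each $f_i$ is an affine function. For every total matching $M$, fix a \emph{lift} $q(M)\in Q$ that projects to its characteristic vector. If $\beta_{S,T}\le\rho|S|$ is valid for $Q$, we can fix multipliers $\lambda_i=\lambda_i(S,T)\ge0$ such that
\begin{equation}\label{eq:farkas}
\rho|S|-\beta_{S,T}=\lambda_0+\sum_{i=1}^m\lambda_if_i\qquad\text{on }Q.
\end{equation}
By Carath\'eodory's theorem, we may choose them so that at most $n^2+2n+k+1$ are nonzero.

We also need two standard probabilistic facts. A vector in $\{\pm1\}^N$ is \emph{balanced} if its entries sum to zero.

\begin{lemma}\label{lem:signs}
Let $N$ be even, let $z\in\{\pm1\}^N$ be a uniformly random balanced vector, and let $p^1,\dots,p^J\in\R^N$ have Euclidean norm at most $R$. Then $\Pr[\ip{p^1}{z}>h]\le e^{-h^2/(4R^2)}$ for $h>0$, and $\E\max_j\ip{p^j}{z}\le2R\sqrt{\log J}$.
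\end{lemma}
\begin{proof}
Generate $z$ by pairing the coordinates at random and giving each pair $\{j,l\}$ opposite random signs. Given the pairing, $\E e^{\ip pz}=\prod\cosh(p_j-p_l)\le e^{\|p\|_2^2}$ for every $p$. Apply this to multiples of the $p^j$. The first bound then follows from Markov's inequality and the second from Jensen's inequality.
\end{proof}

\begin{lemma}[Maurey, see~\cite{Pisier}]\label{lem:maurey}
Let $t\ge1$, and let $\mathcal X$ be a set of at most $e^t$ vectors of Euclidean norm at most $R$. Then $\conv(\pm\mathcal X)$ is covered by at most $\exp(2t\lceil R^2/h^2\rceil)$ Euclidean balls of radius $h$.
\end{lemma}
\begin{proof}
A point of $\conv(\pm\mathcal X)$ is the mean of a distribution on $\pm\mathcal X$. The average of $j=\lceil R^2/h^2\rceil$ independent samples has expected squared distance at most $R^2/j\le h^2$ from it. There are at most $(2e^t)^j$ such averages.
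\end{proof}

\section{Exact formulations}\label{sec:exact}

This section interpolates between the two descriptions of Theorem~\ref{thm:FF}.

\begin{theorem}\label{thm:exact}
For every $k\ge0$, the minimum size of an exact formulation of $P$ with at most $k$ additional variables is $\exp\big(\Theta\big(\log n+\frac{n^2}{n+k}\big)\big)$, where the implied constants are absolute.
\end{theorem}

\subsection{Block formulation}

System~\eqref{eq:balas} depends on $y^1$ only through the sums $y^1(\delta(v))$. We cut $E$ into blocks and keep only the row and column sums of $y^1$ in each block.

\begin{lemma}\label{lem:block}
For every integer $1\le b\le n$, the polytope $P$ has an exact formulation of size at most $(4^b+11)n^2$ with $2n\lceil n/b\rceil+1$ additional variables.
\end{lemma}
\begin{proof}
Partition each side into $\lceil n/b\rceil$ groups of at most $b$ vertices. For every pair of groups $A'\subseteq A$ and $B'\subseteq B$, introduce a vector of variables $p\in\R^{A'\cup B'}$ with the constraints
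\[
p\ge0,\qquad p(A')=p(B'),\qquad p(S)-p(T)\le y(S\times(B'\setminus T))\quad\forall S\subseteq A',\ T\subseteq B'.
\]
For $y\ge0$, Gale's supply--demand theorem~\cite{Gale} says that these constraints hold if and only if $p$ is the vector of row and column sums of a matrix $y^1$ on $A'\times B'$ with $0\le y^1\le y$. Add $y\ge0$ and~\eqref{eq:balas}, replacing each $y^1(\delta(v))$ by the sum of the variables $p_v$ over the blocks that contain $v$. The blocks partition $E$, so the projection is $P$ by Theorem~\ref{thm:FF}. The size is at most $4^bn^2+3n^2+6n+2$.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:exactlower}
An exact formulation of $P$ of size $m$ with $k$ additional variables satisfies $(k+2n)\tau\ge n^2/2$, where $\tau:=\log_2(m(4n+2))$.
\end{lemma}
\begin{proof}
For $vw\in E$, let $q^A_{vw}$ and $q^B_{vw}$ be the lifts of $(A\setminus\{v\})\cup\{vw\}$ and $(B\setminus\{w\})\cup\{vw\}$. The slack of a balanced biclique inequality at $q^A_{vw}$ is $1$ if $v\in S$ and $w\notin T$, and $0$ otherwise. At $q^B_{vw}$ it is $1$ if $v\notin S$ and $w\in T$, and $0$ otherwise.

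Let $V_i$ be the set of endpoints of the edges $vw$ such that $f_i(q^A_{vw})>0$ or $f_i(q^B_{vw})>0$. Call $i$ \emph{small} if $|V_i|\le\tau$. Consider~\eqref{eq:farkas} with $\rho=1$. If $\lambda_i(S,T)>0$, the slack is positive wherever $f_i$ is, so $(S\cup T)\cap V_i$ is determined by $i$. Thus at most $m4^n2^{-\tau}=4^n/(4n+2)$ pairs $(S,T)$ use an index that is not small. There are $\binom{2n}{n}\ge4^n/(2n+1)$ pairs with $|S|=|T|$. Hence at least $4^n/(4n+2)$ of them use only small indices, and at least $2^n/(4n+2)$ distinct sets $T$ occur in these pairs.

Let $d_i$ be the matrix with entries $f_i(q^A_{vw})-f_i(q^B_{vw})$. The two lifts have the same $y$-coordinates, so $d_i$ depends linearly on the coefficients of the other $k+2n$ variables in $f_i$. Therefore $L:=\operatorname{span}\{d_i:i\text{ small}\}$ has dimension at most $k+2n$. By~\eqref{eq:farkas}, row $v$ of $\sum_i\lambda_id_i$ is $\one-\one_T$ or $-\one_T$. A space of dimension $j$ contains at most $2^j$ binary vectors. So, for every $v\in A$, the space $\{d_v:d\in L\}$ has dimension at least $n-\log_2(4n+2)-1\ge n/2$.

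Choose a basis of $L$ among the $d_i$ with $i$ small. Each of the $n$ rows is nonzero in at least $n/2$ basis elements, and each basis element has at most $\tau$ nonzero rows. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
An exact formulation of a polytope has size at least its dimension, so $m\ge n^2$ and $\tau=O(\log m)$. Lemma~\ref{lem:exactlower} then gives the lower bound. For the upper bound, use the facets of $P$ if $k<8n$, and Lemma~\ref{lem:block} with $b=\lceil4n^2/k\rceil$ otherwise.
\end{proof}

\section{Relaxations with gap below $3/2$}\label{sec:approx}

The proof of Lemma~\ref{lem:exactlower} relies on slacks being zero, and it breaks down when $\rho>1$. We now show by a different argument that the bound persists up to the threshold of Proposition~\ref{prop:natural}.

\begin{theorem}\label{thm:main}
For every $\rho\in[1,3/2)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $m$ with $n\le m\le\exp(n^{1/5})$. If $Q$ is a relaxation of $P$ of size at most $m$ with at most $cn^2/\log m$ additional variables, then $\beta_{S,T}(x,y)>\rho|S|$ for some $(x,y)\in\proj(Q)$ and some $S,T$ with $|S|=|T|$. In particular, $Q$ has gap larger than $\rho$.
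\end{theorem}

Combining this with Proposition~\ref{prop:natural}, and with Lemma~\ref{lem:block} for $b=\lfloor(\log m)/8\rfloor$, we obtain the following.

\begin{corollary}
Fix $\rho\ge1$, let $n$ be sufficiently large, and let $n^3\le m\le\exp(n^{1/5})$. The minimum number of additional variables in a relaxation of $P$ of size at most $m$ and gap at most $\rho$ is $\Theta(n^2/\log m)$ if $\rho<3/2$, and zero if $\rho\ge3/2$.
\end{corollary}

We have not optimized the exponent $1/5$, and we do not know whether Theorem~\ref{thm:main} extends to $\log m$ of order $n$.

The proof has three ingredients. In Section~\ref{sec:coeff}, we attach a matrix of edge coefficients to each inequality of $Q$. In Section~\ref{sec:nonneg}, we show that this matrix is nonnegative, up to a small error and a term from a space of dimension at most $k+4n$. The mass of the nonnegative part is bounded through the slack of the inequality at total matchings that select vertices of one prescribed side. In Section~\ref{sec:test}, we construct a test matrix that does not detect the low-dimensional terms. In Section~\ref{sec:proof}, we apply the test to~\eqref{eq:farkas} with $|S|=r$. The left-hand side yields about $r^2$, while each of the two sides of $G$ accounts for at most about $(\rho-1)r^2$ on the right.

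Throughout, $Q$ is a relaxation with $k$ additional variables and fixed lifts $q(M)$. Affine functions are defined on the space containing $Q$.

\subsection{Edge coefficients}\label{sec:coeff}

The coefficients of $y$ in an inequality change when multiples of $y$ are added to the additional variables. We therefore measure them through a random matching. Let each $w\in B$ choose $\zeta_w\in A$ uniformly and independently. Keep the edge $\zeta_ww$ if no other vertex of $B$ chose $\zeta_w$, and let $q_\zeta$ be the lift of the resulting matching. For an affine function $f$, define
\[
a(f)_{vw}:=\frac{\E[f(q_\zeta)\mid\zeta_w=v]-\E f(q_\zeta)}{\pi},\qquad \nu(f):=\E f(q_\zeta)+\frac1{n^2}\max_\zeta f(q_\zeta),
\]
where $\pi:=(1-1/n)^{n-2}\ge1/e$. The map $f\mapsto a(f)$ is linear. Let $\Pi:=I-\frac1n\one\one^T$.

\begin{lemma}\label{lem:coeff}
Let $f$ be an affine function.
\begin{enumerate}
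\item If $f$ equals a constant plus $\ip Cy$ at all points $q_\zeta$, then $a(f)=\Pi C\Pi$.
\item If $f\ge0$ on $Q$, then $a(f)=a^1+a^2$ with $\|a^1\|_1\le900\,n\,\nu(f)$ and $\|a^2\|_2\le900\,n^{0.51}\nu(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. At the point $q_\zeta$ we have
\[
\E[\ip Cy\mid\zeta_w=v]=\pi\Big(\big(1-\tfrac1n\big)C_{vw}+\tfrac1n\sum_{v'\ne v,\ w'\ne w}C_{v'w'}\Big),\qquad \E\ip Cy=\pi\big(\tfrac1n-\tfrac1{n^2}\big)C(E).
\]
The difference is $\pi(\Pi C\Pi)_{vw}$.

2. By separation, it suffices to prove $\ip{a(f)}W\le900\,n\,\nu(f)$ whenever $\|W\|_\infty\le1$ and $\|W\|_2\le n^{0.49}$. Let $Z:=\sum_w(W_{\zeta_ww}-\E W_{\zeta_ww})$, so that $\ip{a(f)}W=\frac n\pi\E[f(q_\zeta)Z]$. The summands of $Z$ are independent, centered, and at most $2$ in absolute value. Their variances sum to at most $\|W\|_2^2/n\le n^{-0.02}$. For $h\ge0$ and $|s|\le2$ we have $e^{hs}\le1+hs+s^2e^{2h}$. Taking $h=0.01\log n$ gives $\E e^{hZ}\le e$, and hence $\Pr[Z>300]\le en^{-3}$. Since $Z\le2n$ and $f\ge0$,
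\[
\E[f(q_\zeta)Z]\le300\,\E f(q_\zeta)+2en^{-2}\max_\zeta f(q_\zeta)\le300\,\nu(f).\qedhere
\]
\end{proof}

\subsection{Nonnegative parts}\label{sec:nonneg}

Fix an order on each side of $G$. Let $Y=\{w_1<\dots<w_N\}\subseteq B$ with $N\le n/2$, and let $\xi=(\xi_1,\dots,\xi_N)$ be a uniformly random sequence of distinct vertices of $A$. Let $q_{Y,\xi}$ be the lift of the total matching
\[
\{\xi_1w_1,\dots,\xi_Nw_N\}\cup\big(A\setminus\{\xi_1,\dots,\xi_N\}\big).
\]
An entry $(v,w_j)\in A\times Y$ is \emph{open} if $v\notin\{\xi_1,\dots,\xi_{j-1}\}$.

\begin{lemma}\label{lem:nonneg}
Fix $\eta\in(0,1)$. There are subspaces $L(Y,\xi)\subseteq\R^{A\times Y}$ of dimension at most $k+4n$ with the following property. Let $f$ be affine and nonnegative on $Q$, and put $\varphi:=\E_\xi f(q_{Y,\xi})$ and $\mu:=\nu(f)+\varphi$. Then there is a matrix $s=s(f,Y,\xi)\ge0$ with $\E_\xi\|s\|_1\le n\varphi$ such that, with probability at least $1-3\eta$,
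\begin{equation}\label{eq:decomp}
a(f)=s+b+d\quad\text{on the open entries},
\end{equation}
where $\|s\|_1\le n\mu/\eta$, $\|b\|_2\le n^{0.52}\mu$, and $d\in L(Y,\xi)$.
\end{lemma}
\begin{proof}
In this proof, all matrices are restricted to the open entries. Each column has at least $n/2$ of them. Let $\Gamma$ be the orthogonal projection that subtracts from each entry the mean of its column. For an affine function $f$, define the matrix $F(f)$ by
\[
F(f)_{vw_j}:=\E[f(q_{Y,\xi})\mid\xi_1,\dots,\xi_{j-1},\ \xi_j=v],
\]
and put $g(f):=\Gamma F(f)$. For fixed $Y$ and $\xi$, the map
\[
f\mapsto d(f):=g(\ip{a(f)}y)-g(f)
\]
is linear. Let $L(Y,\xi)$ be its image. By Lemma~\ref{lem:coeff}, it vanishes on constants and on the functions $\ip Cy$ in which $C$ has zero row and column sums. These span a space of codimension $k+4n-1$, which proves the bound on the dimension.

\begin{claim}\label{cl:linear}
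For every $C\in\R^E$, we have $\|C-g(\ip Cy)\|_2\le4\min\{\|C\|_1/\sqrt n,\|C\|_2\}$, where the norms on the right are taken over all of $E$.
\end{claim}
\noindent\emph{Proof of claim:}
Let $\tilde C_{vw_j}:=\frac1{n-j}\sum_{l>j}C_{vw_l}$. Given $\xi_1,\dots,\xi_j$, each later $\xi_l$ is uniform among the $n-j$ unused vertices. Hence $F(\ip Cy)$ and $C-\tilde C$ differ by a constant in each column, and $C-g(\ip Cy)=(C-\Gamma C)+\Gamma\tilde C$. The matrix $C-\Gamma C$ of column means has Euclidean norm at most $\min\{\sqrt{2/n}\,\|C\|_1,\|C\|_2\}$. Moreover, $|\tilde C_{vw}|\le2\|C_v\|_1/n$, so $\|\tilde C\|_2^2\le\frac4n\sum_v\|C_v\|_1^2\le4\min\{\|C\|_1^2/n,\|C\|_2^2\}$. \hfill$\diamond$

\smallskip
Now let $f\ge0$ on $Q$. If $\mu=0$, then $a(f)=0$ and we take $s=b=d=0$. Otherwise let $H:=\mu/\eta$, and split $F(f)$ entrywise into
\[
s^0:=\max\{F(f)-H,0\}\qquad\text{and}\qquad b^0:=\min\{F(f),H\}.
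\]
Consider the martingale $F_j:=\E[f(q_{Y,\xi})\mid\xi_1,\dots,\xi_j]$, with $F_0=\varphi\le H$. Given $\xi_1,\dots,\xi_{j-1}$, the value $F_j$ is a uniformly random entry of column $w_j$ of $F(f)$. Let $\mathcal G_j$ be the event that $F_0,\dots,F_j\le H$. By Doob's maximal inequality, $\Pr[\mathcal G_N]\ge1-\eta$.

\begin{claim}\label{cl:martingale}
$\E[\one_{\mathcal G_N}\|s^0\|_1]\le n\varphi$ and $\E\|\Gamma b^0\|_2^2\le nH^2$.
\end{claim}
\noindent\emph{Proof of claim:}
Columns have at most $n$ entries, and the events $\mathcal G_{j-1}\setminus\mathcal G_j$ are disjoint. Thus
\[
\E[\one_{\mathcal G_N}\|s^0\|_1]\le n\sum_j\E[\one_{\mathcal G_{j-1}}\max\{F_j-H,0\}]\le n\sum_j\E[\one_{\mathcal G_{j-1}\setminus\mathcal G_j}F_j]=n\sum_j\E[\one_{\mathcal G_{j-1}\setminus\mathcal G_j}F_N]\le n\varphi.
\]
Next, $D_j:=H-\min\{F_j,H\}$ is a submartingale with values in $[0,H]$. It follows that $\E\Var(D_j\mid\xi_1,\dots,\xi_{j-1})\le\E D_j^2-\E D_{j-1}^2$. Column $w_j$ of $\Gamma b^0$ has squared norm at most $n$ times this conditional variance. Summing over $j$ gives the second bound. \hfill$\diamond$

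\smallskip
By Claim~\ref{cl:martingale} and Markov's inequality, with probability at least $1-3\eta$ the event $\mathcal G_N$ holds, $\|s^0\|_1\le n\mu/\eta$, and $\|\Gamma b^0\|_2^2\le nH^2/\eta$. Let $s:=s^0$ in this case and $s:=0$ otherwise, so that $\E\|s\|_1\le n\varphi$. In the first case,~\eqref{eq:decomp} holds with $d:=d(f)$ and
\[
b:=(\Gamma s-s)+\Gamma b^0+\big(a(f)-g(\ip{a(f)}y)\big).
\]
The first two terms have Euclidean norms at most $\sqrt{2n}\,\mu/\eta$ and $\sqrt n\,\mu/\eta^{3/2}$. The third has norm at most $7200\,n^{0.51}\mu$, by Claim~\ref{cl:linear} applied to the two parts given by Lemma~\ref{lem:coeff}. For large $n$, the total is at most $n^{0.52}\mu$.
\end{proof}

This proof uses only the linearity of $a(\cdot)$ and the conclusions of Lemma~\ref{lem:coeff}, which are symmetric in $A$ and $B$. Hence Lemma~\ref{lem:nonneg} also holds, for the same matrix $a(f)$, with the roles of the two sides exchanged.

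\subsection{Test matrix}\label{sec:test}

The next lemma is where the bound $n^2/\log m$ arises. It says that a random sign vector can be damped slightly, row by row, so that it becomes almost orthogonal to the rows of a low-dimensional family of matrices.

\begin{lemma}\label{lem:test}
Fix $\varepsilon\in(0,1)$ and let $c_0:=2^{-16}\varepsilon^5$. Let $N$ be even and sufficiently large, and let $1\le t\le N^{0.21}$. Let $\mathcal D$ and $\mathcal B$ be sets of at most $e^t$ matrices in $\R^{N\times N}$ each, such that
\[
\dim\operatorname{span}\mathcal D\le c_0N^2/t\qquad\text{and}\qquad\mathcal D\subseteq\ball_1+N^{-0.48}\ball_2.
\]
Then one can assign to every balanced $z\in\{\pm1\}^N$ a matrix $\theta\in[0,1]^{N\times N}$ such that $\E_z\sum_{v,w}(1-\theta_{vw})\le\varepsilon N^2$ for uniformly random $z$ and, for every $z$ and every row $v$,
\begin{equation}\label{eq:test}
|\ip{d_v}{\theta_v\circ z}|\le\varepsilon/t\quad\forall d\in\mathcal D,\qquad\qquad|\ip{b_v}{\theta_v\circ z}|\le N^{0.2}\|b_v\|_2\quad\forall b\in\mathcal B.
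\end{equation}
\end{lemma}
\begin{proof}
Let $K:=\conv(\{0\}\cup\pm\mathcal D)$ and $\kappa:=\dim K$. Volumes are taken in the span of $K$. For the two claims we may assume $\kappa\ge1$, since Claim~\ref{cl:net} is trivial otherwise. Put $U(h):=\vol(K\cap h\ball_1)$.

\begin{claim}\label{cl:growth}
$U(3+h)\le\exp(4htN^{1.04})\,U(3)$ for all $h\ge0$.
\end{claim}
\noindent\emph{Proof of claim:}
We have $K\subseteq\ball_1+\conv(\pm\mathcal X)$ for a set $\mathcal X\subseteq N^{-0.48}\ball_2$ of at most $e^t$ matrices. Also $N^{-1}\ball_2\subseteq\ball_1$. By Lemma~\ref{lem:maurey}, $K$ is covered by at most $\exp(4tN^{1.04})$ sets $K'=K\cap(p+2\ball_1)$. As $\frac12(K'-K')\subseteq K\cap2\ball_1$, the Brunn--Minkowski inequality gives $\vol(K')\le U(2)$. Hence $U(3)\le\vol(K)\le\exp(4tN^{1.04})\,U(2)$. The claim follows because $\log U$ is concave, again by the Brunn--Minkowski inequality. \hfill$\diamond$

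\begin{claim}\label{cl:net}
For all but at most $\varepsilon N/2$ rows $v$, the set $\{d_v:d\in K\}$ is covered by at most $\exp(\varepsilon^2N/128)$ $\ell_1$-balls of radius $\varepsilon^2/(8t)$.
\end{claim}
\noindent\emph{Proof of claim:}
We adapt the translation argument used to prove the dual Sudakov inequality, see~\cite{BLM} and~\cite[Section~3.3]{LT}. For $d$ uniform in $K\cap3\ball_1$ we have $\sum_v\E\|d_v\|_1\le3$. So $\E\|d_v\|_1\le6/(\varepsilon N)$ for all but at most $\varepsilon N/2$ rows. For such a row, the set
\[
K_v:=\{d\in K\cap3\ball_1:\|d_v\|_1\le12/(\varepsilon N)\}
\]
has volume at least $U(3)/2$. Suppose that the $v$-th rows of $d^1,\dots,d^J\in K$ have pairwise $\ell_1$-distances larger than $\varepsilon^2/(8t)$. Let $\alpha:=192t/(\varepsilon^3N)\le1/2$. Since $\alpha\varepsilon^2/(8t)=24/(\varepsilon N)$, the sets $(1-\alpha)K_v+\alpha d^j$ are pairwise disjoint. Since $\|d^j\|_1\le1+N^{0.52}$, they all lie in $K\cap(3+\alpha N^{0.52})\ball_1$. Comparing volumes with Claim~\ref{cl:growth}, we get $J(1-\alpha)^\kappa/2\le\exp(4\alpha tN^{1.56})$. Therefore
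\[
\log J\le\log2+2\alpha\kappa+4\alpha tN^{1.56}\le\log 2+\frac{384c_0N+768N^{0.98}}{\varepsilon^3}\le\frac{\varepsilon^2N}{128}.
\]
A maximal separated family gives the cover. \hfill$\diamond$

\smallskip
Set $\theta_v:=0$ in the exceptional rows of Claim~\ref{cl:net}. For any other row, consider the symmetric polytope
\[
C_v:=\frac t\varepsilon\{d_v:d\in K\}+\conv\Big(\{0\}\cup\Big\{\pm\frac{b_v}{N^{0.2}\|b_v\|_2}:b\in\mathcal B,\ b_v\ne0\Big\}\Big).
\]
By Lemma~\ref{lem:maurey} with $h=\varepsilon/(8\sqrt N)$, the second summand is covered by $\exp(O(tN^{0.6}/\varepsilon^2))=\exp(o(N))$ $\ell_1$-balls of radius $\varepsilon/8$. Hence $C_v$ is covered by at most $\exp(\varepsilon^2N/64)$ $\ell_1$-balls of radius $\varepsilon/4$.

Given $z$, let $\theta_v\in[0,1]^N$ maximize $\sum_w\theta_{vw}$ subject to $\ip p{\theta_v\circ z}\le1$ for all $p\in C_v$. Then~\eqref{eq:test} holds. By linear programming duality,
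\[
\sum_w\theta_{vw}=\min_{h\ge0,\ p\in C_v}\Big(h+\sum_w\max\{1-hp_wz_w,0\}\Big).
\]
The left-hand side is at most $N$, so a minimizer has $h\le N$ and $hp\in NC_v$. Let $\psi(s):=\max\{-1,\min\{1,s\}\}$. Since $\max\{1-sz_w,0\}\ge1-\psi(s)z_w$ for every real $s$, we obtain
\[
\sum_w(1-\theta_{vw})\le\max_{p\in C_v}\sum_w\psi(Np_w)z_w.
\]
The function $\psi$ is $1$-Lipschitz, so replacing $p$ by the center of a covering ball changes the sum by at most $\varepsilon N/4$. By Lemma~\ref{lem:signs} with $R=\sqrt N$, the expected maximum over the centers is at most $\varepsilon N/4$. These rows thus contribute at most $\varepsilon N^2/2$ to $\E_z\sum_{v,w}(1-\theta_{vw})$, and so do the exceptional rows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\sigma\in(0,1/30)$ be a constant, to be chosen small in terms of $\rho$. Put
\[
\eta:=\sigma^2,\qquad\varepsilon:=\eta^4,\qquad r:=\lfloor\sigma n\rfloor,\qquad N:=2r,\qquad t:=\log(3m),\qquad c:=c_0\sigma^2/8,
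\]
with $c_0$ as in Lemma~\ref{lem:test}. Below, the constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $\sigma$.

Suppose that $Q$ has size at most $m$, that $k\le cn^2/\log m$, and that $\beta_{S,T}\le\rho r$ is valid for $Q$ whenever $|S|=|T|=r$. Then $t\le N^{0.21}$ and $2(k+4n)\le c_0N^2/t$. For each such pair, fix multipliers $\lambda_i(S,T)$ as in~\eqref{eq:farkas}, at most $3n^2$ of which are nonzero. Write $a_i:=a(f_i)=a_i^1+a_i^2$ as in Lemma~\ref{lem:coeff}. The points $q_\zeta$ have $x=0$, so applying $a(\cdot)$ to~\eqref{eq:farkas} gives
\begin{equation}\label{eq:sum}
-\sum_i\lambda_ia_i=(\Pi\one_S)(\Pi\one_T)^T.
\end{equation}

\noindent\emph{The random biclique.}
Choose $N$-element sets $X\subseteq A$ and $Y\subseteq B$ uniformly and independently. Given them, choose the following uniformly and independently: distinct partners $\xi$ in $A$ for the vertices of $Y$, distinct partners $\xi'$ in $B$ for the vertices of $X$, and balanced vectors $u\in\{\pm1\}^X$ and $z\in\{\pm1\}^Y$. Let
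\[
S:=\{v\in X:u_v=1\},\qquad S':=X\setminus S,\qquad T:=\{w\in Y:z_w=1\},\qquad T':=Y\setminus T,
\]
and let $\lambda_i:=\lambda_i(S,T)$. Vectors and matrices are extended by zero where necessary.

Apply Lemma~\ref{lem:nonneg} to $f_i$ and $(Y,\xi)$, obtaining $\varphi_i^A,s_i^A,b_i^A,d_i^A$. Apply it with the sides exchanged to $f_i$ and $(X,\xi')$, obtaining $\varphi_i^B,s_i^B,b_i^B,d_i^B$. Call $i$ \emph{good} if both decompositions~\eqref{eq:decomp} hold, and \emph{bad} otherwise. Given $X,Y,u,z$, each $i$ is bad with probability at most $6\eta$.

Let $\mu_i:=\nu(f_i)+\varphi_i^A+\varphi_i^B$, which depends only on $X$ and $Y$. By~\eqref{eq:farkas}, $\sum_i\lambda_if_i\le2r$ at every lift. In particular, $\lambda_i\max_\zeta f_i(q_\zeta)\le2r$ for each of the at most $3n^2$ nonzero multipliers. Hence
\begin{equation}\label{eq:budget}
\sum_i\lambda_i\mu_i\le(2r+6r)+2r+2r=12r.
\end{equation}

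\noindent\emph{The test.}
Let $\mathcal O\subseteq X\times Y$ be the set of entries that are open for both $\xi$ and $\xi'$. A bar over a matrix denotes the $X\times Y$ matrix that agrees with it on $\mathcal O$ and is zero elsewhere. For good $i$,
\[
\bar d_i^A=(\bar a_i^1-\bar s_i^A)+(\bar a_i^2-\bar b_i^A)\in\frac{2n\mu_i}\eta\big(\ball_1+N^{-0.48}\ball_2\big),
\]
and the same holds for $\bar d_i^B$. Let $\mathcal D$ consist of the matrices $\bar d_i^A$ and $\bar d_i^B$ divided by $2n\mu_i/\eta$, for all good $i$ with $\mu_i>0$. They span a space of dimension at most $2(k+4n)$. Let $\mathcal B$ consist of all $\bar a_i^2$, and of $\bar b_i^A$ and $\bar b_i^B$ for good $i$. Lemma~\ref{lem:test} provides a matrix $\theta$, which does not depend on $u$. Define $W_{vw}:=u_v\theta_{vw}z_w$ on $\mathcal O$, and $W_{vw}:=0$ elsewhere.

An entry of $X\times Y$ lies outside $\mathcal O$ with probability at most $2N/n$. Therefore
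\begin{equation}\label{eq:close}
\E\|W-uz^T\|_1\le\varepsilon N^2+2N^3/n=O(\sigma)r^2.
\end{equation}
The matrix in~\eqref{eq:sum} has entries in $[-1,1]$, and its inner product with $uz^T$ is $r^2$. Thus
\begin{equation}\label{eq:lower}
r^2\le\|W-uz^T\|_1-\sum_i\lambda_i\ip{a_i}W.
\end{equation}

To bound the last sum, we show that only $O(t/\eta^2)$ rows of each $a_i$ matter. This step is in the spirit of the reduction to juntas in~\cite{CLRS}.

\begin{claim}\label{cl:each}
With probability at least $1-1/n$, every $i$ satisfies
\[
-\ip{a_i}W\le s_i^A(S'\times T)+s_i^B(S\times T')+O\big(\eta+\one_{\{i\text{ bad}\}}\big)\,n\mu_i.
\]
\end{claim}
\noindent\emph{Proof of claim:}
Condition on everything except $u$. If $\mu_i=0$, then $a_i=0$, so assume $\mu_i>0$. We have $-\ip{a_i}W=-\sum_{v\in X}u_vp_v$, where $p_v:=\ip{(\bar a_i)_v}{\theta_v\circ z}$ does not depend on $u$. By~\eqref{eq:test},
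\begin{equation}\label{eq:row}
|p_v|\le\|(a_i^1)_v\|_1+n^{0.2}\|(a_i^2)_v\|_2.
\end{equation}
Call $v\in X$ \emph{heavy} if $\|(a_i^1)_v\|_1>\eta^2n\mu_i/t$, and \emph{light} otherwise. By Lemma~\ref{lem:coeff}, there are at most $900t/\eta^2$ heavy rows, and
\[
\sum_{v\text{ light}}p_v^2\le1800\,\eta^2n^2\mu_i^2/t+O(n^{1.42})\mu_i^2\le2000\,\eta^2n^2\mu_i^2/t.
\]
By Lemma~\ref{lem:signs}, the light rows contribute more than $130\,\eta n\mu_i$ with probability at most $e^{-2t}$. The probability that this happens for some $i$ is at most $me^{-2t}\le1/n$.

If $i$ is bad,~\eqref{eq:row} shows that the heavy rows contribute at most $900n\mu_i+O(tn^{0.71}/\eta^2)\mu_i=O(n\mu_i)$. If $i$ is good, we use the decomposition with superscript $A$ in the rows of $S'$ and the one with superscript $B$ in the rows of $S$. Since $s_i^A,s_i^B\ge0$ and $0\le\theta\le1$, the bounds~\eqref{eq:test} give
\[
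-u_vp_v\le n^{0.72}\mu_i+\frac{2\eta^3n\mu_i}t+
\begin{cases}
s_i^A(\{v\}\times T)&\text{if }v\in S',\\
s_i^B(\{v\}\times T')&\text{if }v\in S.
\end{cases}
\]
Summed over the heavy rows, the first two terms amount to $O(\eta)n\mu_i$. \hfill$\diamond$

\begin{claim}\label{cl:mass}
Each of $\E\sum_i\lambda_is_i^A(S'\times T)$ and $\E\sum_i\lambda_is_i^B(S\times T')$ is at most $\frac{\rho-1+\sigma}{1-\sigma}\,r^2$.
\end{claim}
\noindent\emph{Proof of claim:}
The two cases are symmetric, and we treat the first. Given $S,T,Y,\xi$, both $\lambda_i$ and $s_i^A$ are fixed, while $S'$ is a uniformly random $r$-element subset of $A\setminus S$. The conditional mean of $s_i^A(S'\times T)$ is therefore at most $\frac r{n-r}\|s_i^A\|_1$. By Lemma~\ref{lem:nonneg}, averaging over $\xi$ gives at most $r\varphi_i^A/(1-\sigma)$.

At $q_{Y,\xi}$, the value of $\beta_{S,T}$ is $r$ minus the number of vertices of $T'$ whose partner lies in $S$. Its mean over $\xi$ is $r-r^2/n$. Hence~\eqref{eq:farkas} yields $\sum_i\lambda_i\varphi_i^A\le(\rho-1+\sigma)r$. \hfill$\diamond$

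\smallskip
Substitute Claim~\ref{cl:each} into~\eqref{eq:lower}. The resulting right-hand side is always nonnegative, and it is at least $r^2$ with probability at least $1-1/n$. So its expectation is at least $(1-1/n)r^2$. The numbers $\lambda_i$ and $\mu_i$ are determined by $X,Y,u,z$. By~\eqref{eq:budget}, the error terms of Claim~\ref{cl:each} therefore contribute $O(\eta)nr=O(\sigma)r^2$ in expectation. With~\eqref{eq:close} and Claim~\ref{cl:mass}, we arrive at
\[
1-\frac1n\le\frac{2(\rho-1+\sigma)}{1-\sigma}+O(\sigma).
\]
As $2(\rho-1)<1$, this is false for $\sigma$ small and $n$ large. The contradiction proves Theorem~\ref{thm:main}. \qed

\end{document}
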